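\documentclass[a4paper,12pt]{amsart}

\usepackage{amssymb,mathrsfs}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\GL{\mathrm{GL}}
\def\A{\mathscr{A}}

\begin{document}

\title[An entropy proof of the truncation theorem]{An entropy proof of the truncation theorem for Haar random matrices in $\mathrm{GL}_N(\mathbb{Z}_m)$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Qiu proved that, for fixed $m$ and $S$, the upper-left $S\times S$ corner of a Haar random matrix in $\mathrm{GL}_N(\mathbb{Z}/m\mathbb{Z})$ becomes uniformly distributed as $N\to\infty$. We deduce this from the subadditivity of entropy, with no prime factorization, no reduction to a field and no rank computation. Applied to finite quotients, the argument also gives weak convergence of the corner to the uniform law over every compact Hausdorff ring with identity.
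\end{abstract}

\maketitle

\section{Introduction}

A corner of fixed size in a large Haar orthogonal or unitary matrix is close, after rescaling, to a matrix of independent Gaussian variables; see for instance \cite{Jiang, MT}. Qiu \cite[Theorem 3.1]{Qiu} found the analogue over $\Z_m=\Z/m\Z$: the entries of a corner of fixed size in a Haar random element of $\GL_N(\Z_m)$ are asymptotically independent and uniform. The same holds over compact commutative local rings with closed maximal ideal \cite[Theorem 4.5]{Qiu}.

The earlier proofs known to us rest on linear algebra over finite fields. Qiu splits $\Z_m$ by the Chinese remainder theorem, reduces each factor modulo its prime $p$, and estimates the number of invertible completions of a given corner over $\F_p$. Van Peski \cite{VP} uses a similar count for rectangular corners over the $p$-adic integers. Over finite fields, Gorodetsky \cite[Theorems 1.6 and 1.8]{Gor} obtains sharp estimates from exponential sums and exact enumeration. The shortest argument that we know is the one in Lvov \cite[Lemmas 7.2 and 7.3]{Lvov}, for finite or profinite local rings. By completing vectors to a basis, it identifies the first columns of the matrix as uniform vectors conditioned to be independent over the residue field, and it then computes the probability of this condition. To reach $\Z_m$ from there, one again splits $m$ into prime powers.

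None of these steps is needed. The group $\GL_N(\Z_m)$ has at least $m^{N^2-N}$ elements, so the entropy of a Haar random matrix is within $N\log m$ of the largest value possible. The matrix contains about $(N/S)^2$ disjoint $S\times S$ blocks, all with the same law, and their entropy deficits add up to at most that of the whole matrix. The deficit of one block therefore tends to zero. We write this out in \S\ref{sec-main}, and treat compact rings, which need not be commutative or local, in \S\ref{sec-gen}.

The principle that a large symmetric set has almost uniform marginals is not new. Its entropy form is the mechanism of Csisz\'ar's conditional limit theorem \cite{Csi}. Chatterjee, Diaconis and Sly \cite[Theorem 4]{CDS} used the same division into blocks, together with a volume estimate and a concentration inequality, for corners of doubly stochastic matrices. Our observation is that this principle and the trivial lower bound on $|\GL_N(\Z_m)|$ suffice for Qiu's theorem.

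\section{Notation}

Rings have an identity, and $|E|$ is the number of elements of a finite set $E$. We write $M_N(R)$ for the ring of $N\times N$ matrices over a ring $R$, and $\GL_N(R)$ for its group of units. A triangular matrix is \emph{unitriangular} if its diagonal entries equal $1$. For $X\in M_N(R)$ and $S\le N$, put
$$
X[S]:=(X_{ij})_{1\le i,j\le S}\in M_S(R).
$$

If a random variable $Y$ has law $p$ on a finite set $E$, its entropy and its squared Hellinger distance from the uniform law on $E$ are
$$
H(Y):=-\sum_{y\in E}p(y)\log p(y),
\qquad
\delta(Y):=\sum_{y\in E}\Big(\sqrt{p(y)}-|E|^{-1/2}\Big)^2 .
$$
Logarithms are natural, and $0\log 0=0$.

\section{Main result}\label{sec-main}

\begin{thm}\label{thm-main}
Fix positive integers $m$ and $S$, and let $X^{(N)}$ be uniformly distributed on $\GL_N(\Z_m)$. As $N\to\infty$, the law of $X^{(N)}[S]$ converges to the uniform law on $M_S(\Z_m)$. More precisely, for all $N\ge S$,
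\begin{equation}\label{bound}
\delta\big(X^{(N)}[S]\big)\le \frac{N\log m}{\lfloor N/S\rfloor^{2}}.
\end{equation}
\end{thm}

We use two standard inequalities for random variables with values in finite sets:
\begin{align}
H(Y)&\le \log|E|-\delta(Y), \label{max}\\
H(Y_1,\dots,Y_n)&\le H(Y_1)+\dots+H(Y_n). \label{sub}
\end{align}
Here is the usual proof. Let $p,q$ be laws on $E$ with $q>0$ wherever $p>0$. Since $\log t\le 2(\sqrt t-1)$ for $t>0$,
$$
\sum_{p>0} p\log\frac qp\;\le\; 2\sum(\sqrt{pq}-p)\;=\;-\sum(\sqrt p-\sqrt q)^2 .
$$
Taking $q$ uniform gives \eqref{max}. Taking for $p$ the joint law of the $Y_i$ and for $q$ the product of its marginals gives \eqref{sub}.

\begin{proof}[Proof of Theorem \ref{thm-main}]
Write $G=\GL_N(\Z_m)$, $X=X^{(N)}$ and $K=\lfloor N/S\rfloor$.

The lower and the upper unitriangular matrices form two subgroups of $G$, each of order $m^{N(N-1)/2}$, with trivial intersection. The products $LU$ of a lower and an upper one are therefore distinct, and $|G|\ge m^{N^2-N}$.

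Cut $X$ into $K^2$ disjoint $S\times S$ blocks and $N^2-K^2S^2$ remaining entries. Permuting rows and columns preserves the uniform law on $G$, so every block has the law of $X[S]$. By \eqref{sub} and \eqref{max},
\begin{align*}
(N^2-N)\log m\le \log|G|=H(X)
&\le K^2H(X[S])+(N^2-K^2S^2)\log m\\
&\le N^2\log m-K^2\,\delta(X[S]).
\end{align*}
This is \eqref{bound}. Since $N/K^2\to0$, it follows that $\PP(X[S]=W)\to m^{-S^2}$ for every $W\in M_S(\Z_m)$.
\end{proof}

\begin{rem}
By the Cauchy--Schwarz inequality, the total variation distance from the uniform law is at most $\sqrt{\delta}$. Thus \eqref{bound} bounds it by $2S\sqrt{(\log m)/N}$. This rate is not sharp: for fixed $m$ and $S$, the counting arguments cited in the introduction give exponential decay in $N$.
\end{rem}

\section{A generalization}\label{sec-gen}

The proof above used no arithmetic property of $\Z_m$, and it establishes the following statement as well.

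\begin{thm}\label{thm-finite}
Let $R$ be a finite ring and $N\ge S\ge1$. Let $X$ be uniformly distributed on a subgroup $G$ of $\GL_N(R)$ that contains all permutation matrices and all unitriangular matrices. Then
$$
\delta(X[S])\le \frac{N\log|R|}{\lfloor N/S\rfloor^{2}}.
$$
\end{thm}

\begin{proof}
Put $m=|R|$. As before, the unitriangular matrices give $|G|\ge m^{N^2-N}$, and multiplication by permutation matrices on both sides shows that all blocks have the law of $X[S]$. The displayed inequalities in the proof of Theorem \ref{thm-main} use nothing else.
\end{proof}

Now let $\A$ be a compact Hausdorff topological ring, and let $\nu$ be the Haar probability measure of the additive group $M_S(\A)$. Projection onto the first factor identifies the compact group
$$
\big\{(X,X')\in M_N(\A)^2 : XX'=X'X=\mathrm{Id}\big\}
$$
with $\GL_N(\A)$, so $\GL_N(\A)$ also has a Haar probability measure.

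To pass to finite quotients we use characters, that is, continuous homomorphisms to the unit circle. The next lemma is the classical reason why compact rings are profinite (see \cite[\S5.1]{RZ}); we recall its proof.

\begin{lem}\label{lem-ideal}
Every character $\chi$ of $(\A,+)$ is trivial on some open two-sided ideal.
\end{lem}

\begin{proof}
The set $I=\{x\in\A:\chi(axb)=1\text{ for all }a,b\in\A\}$ is a two-sided ideal on which $\chi$ is trivial. By compactness, there is a neighbourhood $V$ of $0$ such that $|\chi(axb)-1|<1$ for all $x\in V$ and $a,b\in\A$. For fixed $x\in V$ and $b\in\A$, the set $\chi(\A xb)$ is then a subgroup of the circle contained in $\{|z-1|<1\}$, so it is $\{1\}$. Hence $V\subset I$, and $I$ is open.
\end{proof}

The following theorem contains \cite[Theorems 4.1 and 4.5]{Qiu}.

\begin{thm}\label{thm-compact}
Fix a compact Hausdorff ring $\A$ with identity and a positive integer $S$. If $Y^{(N)}$ is a Haar random matrix in $\GL_N(\A)$, then the law of $Y^{(N)}[S]$ converges weakly to $\nu$ as $N\to\infty$.
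\end{thm}

\begin{proof}
On a compact abelian group, linear combinations of characters are uniformly dense in the continuous functions (Peter--Weyl). It is therefore enough to show that
\begin{equation}\label{char}
\EE\,\chi\big(Y^{(N)}[S]\big)\longrightarrow\int\chi\,d\nu
\end{equation}
for each character $\chi$ of $M_S(\A)$. Such a $\chi$ is a product of characters of the $S^2$ entries. Intersecting the ideals given by Lemma \ref{lem-ideal}, we find an open ideal $I$ such that $\chi$ factors through $M_S(R)$, where $R=\A/I$. The ring $R$ is compact and discrete, hence finite.

Reduction modulo $I$ is a continuous homomorphism. It thus sends $\nu$ to the uniform law on $M_S(R)$, and the law of $Y^{(N)}$ to the uniform law on the image $G$ of $\GL_N(\A)$ in $\GL_N(R)$. Permutation and unitriangular matrices over $R$ lift to matrices of the same kind over $\A$, so they lie in $G$. Theorem \ref{thm-finite} now gives \eqref{char}.
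\end{proof}

\begin{thebibliography}{9}

\bibitem{CDS}
Sourav Chatterjee, Persi Diaconis, and Allan Sly.
\newblock Properties of uniform doubly stochastic matrices.
\newblock arXiv:1010.6136, 2010.

\bibitem{Csi}
Imre Csisz\'ar.
\newblock Sanov property, generalized $I$-projection and a conditional limit theorem.
\newblock {\em Ann. Probab.}, 12(3):768--793, 1984.

\bibitem{Gor}
Ofir Gorodetsky.
\newblock Statistics of entries of matrices from the general linear group over a finite field.
\newblock arXiv:2610.29305, 2026.

\bibitem{Jiang}
Tiefeng Jiang.
\newblock How many entries of a typical orthogonal matrix can be approximated by independent normals?
\newblock {\em Ann. Probab.}, 34(4):1497--1529, 2006.

\bibitem{Lvov}
Nikita Lvov.
\newblock Markov chains arising in the study of random matrices over pro-finite rings.
\newblock arXiv:2610.00134, 2026.

\bibitem{MT}
Christian Mastrodonato and Roderich Tumulka.
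\newblock Elementary proof for asymptotics of large Haar-distributed unitary matrices.
\newblock arXiv:0705.3146, 2007.

\bibitem{Qiu}
Yanqi Qiu.
\newblock Truncation of Haar random matrices in $\mathrm{GL}_N(\mathbb{Z}_m)$.
\newblock arXiv:1602.08234, 2016.

\bibitem{RZ}
Luis Ribes and Pavel Zalesskii.
\newblock {\em Profinite Groups}.
\newblock Springer, Berlin, second edition, 2010.

\bibitem{VP}
Roger Van Peski.
\newblock Limits and fluctuations of $p$-adic random matrix products.
\newblock {\em Selecta Math. (N.S.)}, 27(5), 2021. arXiv:2011.09356.

\end{thebibliography}

\end{document}
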